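# Undecidable switching regions for the optimal switching problem with quadratic rewards as the number of switches varies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2025) builds the value function of an optimal switching problem with $n$ remaining switches from piecewise classical solutions. The construction rests on a structural assumption: the switching regions lie in disjoint reference regions, which are read off from the rewards and do not depend on $n$. It does not determine in advance which reference regions are occupied, or for which $n$.

For the Ornstein–Uhlenbeck process with any positive discount rate and switching cost, we construct one finite set of specially tuned concave rewards of degree at most two. Using these rewards and sufficiently many regimes, the recursion in $n$ can simulate any counter machine while the structural assumption holds for every $n$. Hence it is undecidable whether a given switching region is nonempty for some $n$, and the set of such $n$ need not be eventually periodic. Whether the structural assumption holds for every $n$ is also undecidable. For affine rewards under the same assumption, every nonempty reference region is occupied for all $n\ge1$.

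## 1 Introduction

Optimal switching entered mathematical finance through the entry and exit models of Brennan & Schwartz (1985) and Brekke & Øksendal (1994). When the state is a one-dimensional diffusion, the value function solves a linear ordinary differential equation on each continuation interval. Once the arrangement of the intervals is known, smooth pasting gives equations for their endpoints.

Arrangements for particular models are identified in Ly Vath & Pham (2007), Pham et al. (2009) and Suzuki (2016). Ha & Jeon (2026) exhibit disconnected switching regions in a finite-horizon model. For a single stopping decision, Dayanik & Karatzas (2003) and Crocce & Mordecki (2019) give methods that find the arrangement without a guess. Bayraktar & Egami (2010) treat switching by iterating stopping problems.

Suzuki (2021, 2025) considers a graph of feasible transitions, a cost $K$ per switch, and at most $n$ switches, several of which may be simultaneous. Under a structural assumption, each component of a reference region contains at most one switching interval. Algorithm 3.1 of Suzuki (2025) then looks for free boundaries in every component. A component may, however, contain no switching interval. Suzuki (2021) gives sufficient conditions, independent of $n$, for nonemptiness and for the structural assumption. It is natural to ask for exact criteria, or at least for a bound on the $n$ after which the arrangement stops changing.

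We prove that no such algorithmic criteria or bounds exist for general transition graphs. We keep the diffusion, the constant cost and the structural assumption of the example in Suzuki (2025), and use concave rewards of degree at most two from one finite list. For every counter machine we construct a problem in which one switching region is present exactly when the machine is in a marked state. The number $n$ serves as the clock. Degree two is the lowest degree at which this can happen. Our rewards are tuned to produce exact ties as $n\to\infty$, and the number of regimes depends on the machine. We make no claim about generic rewards or about the three-regime example itself.

The computational ideas have precedents. Piecewise affine iterations simulate machines (Koiran et al., 1994; Siegelmann & Sontag, 1995), and rounding makes simulations robust (Graça et al., 2008). The closest work is Balaji et al. (2019), who prove that finite-horizon optimization of finite Markov decision processes is EXPTIME-complete. They simulate counters by maxima and sums and represent subtraction by an offset. Section 4 adapts these ideas. Varonka & Watanabe (2025) give decidable cases of a reachability question for the same iteration.

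In those constructions the coefficients of the iteration can be chosen freely. Here they come from optimal free boundaries that move with $n$, so the iteration is not piecewise affine. Moreover, the structural assumption forbids two destinations from competing at the same point. Our contribution is to carry out an infinite computation under these constraints.

Section 2 states the assumptions and settles the affine case. Section 3 solves the elementary free boundary problems. Section 4 assembles them and proves the main result, Theorem 4.1. Section 5 derives the undecidability statements, and Section 6 concludes.

## 2 Assumptions for the Switching Problem

### 2.1 Properties of the Value Function

Fix $\theta,\delta,K>0$. The state and its generator are
$$dZ_s=-\theta Z_s\,ds+\sqrt\theta\,dW_s,\qquad \mathcal L=\frac\theta2\frac{d^2}{dz^2}-\theta z\frac d{dz}.$$
A *problem* consists of a finite set $\mathbb I$ of regimes, nonempty successor sets $\mathcal A(\xi)\subset\mathbb I\setminus\{\xi\}$, and polynomial running rewards $f(z,\xi)$. Let $v(z,\xi,n)$ be the optimal reward, discounted at rate $\delta$, with at most $n$ switches of cost $K$ each.

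The function $h_\xi=v(\cdot,\xi,0)$ is the polynomial solution of $(\delta-\mathcal L)h_\xi=f(\cdot,\xi)$. We specify rewards through $h_\xi$. Since $(\delta-\mathcal L)z^2=(\delta+2\theta)z^2-\theta$, the reward has the form $\alpha_0-\alpha_2z^2$ with $\alpha_2\ge0$ whenever $h_\xi$ does. Put
$$u_{\xi,n}=v(\cdot,\xi,n)-h_\xi,\qquad g_{\xi\eta}=h_\eta-h_\xi-K,\qquad \mathcal E\Phi(z)=\sup_\tau\mathbb E_z\big[e^{-\delta\tau}\Phi(Z_\tau)\mathbf 1_{\{\tau<\infty\}}\big].$$
The dynamic programming principle reads
$$u_{\xi,0}=0,\qquad u_{\xi,n}=\mathcal E\Big[\max_{\eta\in\mathcal A(\xi)}(g_{\xi\eta}+u_{\eta,n-1})\Big].\tag{1}$$
The operator $\mathcal E$ is monotone and convex, and $|\mathcal E\Phi-\mathcal E\Psi|\le\sup|\Phi-\Psi|$. In particular, $u_{\xi,n}$ is nondecreasing in $n$.

**Lemma 2.1 (Optimal stopping: Dayanik & Karatzas, 2003; Peskir & Shiryaev, 2006).** If $\Phi$ is continuous with polynomial growth, then so is $\mathcal E\Phi$. It is the least nonnegative $\delta$-excessive majorant of $\Phi$, and the first entry time into the contact set $\{\mathcal E\Phi=\Phi\}$ is optimal. ◀

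We use two solutions of $(\delta-\mathcal L)u=0$. The first is the even solution
$$c(z)=\sum_{k\ge0}c_kz^{2k},\qquad c_0=1,\qquad c_{k+1}=\frac{2k+\delta/\theta}{(k+1)(2k+1)}\,c_k>0.$$
The second, valid for $z\neq0$, is $\phi(z)=H_\nu(|z|)/H_\nu(0)$, where $H_\nu$ is the Hermite function and $\nu=-\delta/\theta$. It equals the expected discount factor at the hitting time of $0$. On $[0,\infty)$ it is smooth and positive, with $\phi'<0$, including at $0+$. Both functions are excessive, and
$$y=\phi/c$$
decreases strictly on $[0,\infty)$ from $y(0)=1$. We describe even functions by their values on $[0,\infty)$.

**Lemma 2.2 (Tangent majorants).** Let $\Phi$ be even, and let $H=Ac+\sigma\phi\ge\Phi$ with $A,\sigma\ge0$. Then $\mathcal E\Phi\le H$. If $H=\Phi$ at points $0\le a\le b$, then $\mathcal E\Phi=H$ on $[a,b]$. The equality extends to $[0,b]$ if $\sigma=0$, and to $[a,\infty)$ if $A=0$. ◀

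*Proof.* The upper bound holds because $H$ is excessive. On the stated sets it is attained by stopping when $|Z|$ first hits $\{a,b\}$. ∎

### 2.2 Reference Regions and Structure of the Switching Regions

For $\eta\in\mathcal A(\xi)$ and $n\ge1$, the switching region and the reference region are
$$\mathcal S_n^{\xi\eta}=\{u_{\xi,n}=g_{\xi\eta}+u_{\eta,n-1}\},\qquad \mathcal Q^{\xi\eta}=\{f(\cdot,\eta)-f(\cdot,\xi)\ge\delta K\}=\{(\delta-\mathcal L)g_{\xi\eta}\ge0\}.$$

**Assumption 2.1 (Structure of the regions: Suzuki, 2025, Assumption 3.1).**

(i) For each $\xi$, the sets $\mathcal Q^{\xi\eta}$, $\eta\in\mathcal A(\xi)$, are pairwise disjoint.

(ii) $\mathcal S_n^{\xi\eta}\subset\mathcal Q^{\xi\eta}$ for every feasible transition and every $n\ge1$. ◀

**Lemma 2.3 (Single switches: cf. Suzuki, 2025, Lemma 3.1).** If $z\in\mathcal S_n^{\xi\eta}$ and $(\delta-\mathcal L)u_{\eta,n-1}=0$ near $z$, then $z\in\mathcal Q^{\xi\eta}$. ◀

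*Proof.* Otherwise $\Phi=g_{\xi\eta}+u_{\eta,n-1}$ satisfies $(\delta-\mathcal L)\Phi<0$ near $z$. Dynkin's formula on a small interval gives $u_{\xi,n}(z)>\Phi(z)$. ∎

**Proposition 2.1 (Affine rewards).** Suppose that all rewards are affine and Assumption 2.1 holds. For every $n\ge1$, the region $\mathcal S_n^{\xi\eta}$ is nonempty if and only if $\mathcal Q^{\xi\eta}$ is nonempty. ◀

*Proof.* Necessity is (ii). Suppose $\mathcal Q^{\xi\eta}\ne\emptyset$.

If $g_{\xi\eta}$ is not constant, assume by symmetry that it increases. Then $\mathcal Q^{\xi\eta}$ is a right half-line and $u_{\xi,n}(z)\to\infty$ as $z\to\infty$. If the contact set in (1) missed some $(z_1,\infty)$, Lemma 2.1 would give $u_{\xi,n}\le u_{\xi,n}(z_1)$ there. So a contact point lies in $\mathcal Q^{\xi\eta}$. By (i) and (ii), it belongs to $\mathcal S_n^{\xi\eta}$.

If $g_{\xi\eta}$ is constant, it is nonnegative and $\mathcal Q^{\xi\eta}=\mathbb R$. All other switching regions of $\xi$ are then empty. Since $g_{\xi\eta}+u_{\eta,n-1}$ is excessive, Lemma 2.1 shows that it equals $u_{\xi,n}$. ∎

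## 3 Piecewise Classical Solutions of the Elementary Problems

We now build regimes for which $u_{\xi,n}$ is a multiple of $\phi$ away from the origin. That single coefficient will carry information from one value of $n$ to later ones.

### 3.1 A Round Trip Near Break-Even

For $b>0$ put
$$P_b(z)=c(z)-c(b)-\frac{c'(b)}{2b}(z^2-b^2).$$
The function $c'(z)/z$ has positive derivative for $z>0$. Hence $P_b$ decreases strictly on $[0,b]$, vanishes at $b$, and increases afterwards. Also $P_b''(0)<0<P_b''(b)$. Since $P_b(0)=\sum_{k\ge2}(k-1)c_kb^{2k}$, there are unique $b_2<b_3$ with $P_{b_2}(0)=2$ and $P_{b_3}(0)=3$.

For $m\in\{2,3\}$ and $b\in[b_2,b_3]$, define
$$A^0=\frac{mK}{P_b(0)},\qquad e=A^0(c-P_b),\qquad h=-(m-1)K-e=K-A^0-A^0\frac{c'(b)}{2b}z^2.$$
Entering a regime with this $h$ at $0$ and leaving at $\pm b$ exactly recovers $m$ switching costs. We perturb $h$ by a constant $t$ and the exit payoff by $p\phi$:
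$$V_{t,p}=h+t+\mathcal E[e-t+p\phi],\qquad A(t,p)=\sup_{z\ge0}\frac{e-t+p\phi}{c}.\tag{2}$$

The function $(\delta-\mathcal L)e$ increases with $z^2$ and equals $\theta A^0P_b''(b)/2>0$ at $b$. So the positive $C^1$ function equal to $A^0c$ on $[0,b]$ and to $e$ beyond $b$ is excessive. By Lemmas 2.1 and 2.2 it is $\mathcal Ee$. Therefore
$$V_{0,0}(z)=-(m-1)K+A^0P_b(\min\{z,b\}),\qquad |V_{t,p}-V_{0,0}|\le2|t|+|p|.\tag{3}$$

Superscripts $(2)$ and $(3)$ denote the cases $(m,b)=(2,b_2)$ and $(3,b_3)$. In both, $A^0=K$. Thus $h^{(2)}=-\alpha z^2$ and $h^{(3)}=-(\alpha+\kappa)z^2$ for some $\alpha,\kappa>0$, and
$$V^{(3)}_{0,0}-V^{(2)}_{0,0}\le-\kappa\min\{z,b_2\}^2.\tag{4}$$
Fix numbers $y(b_3)<\rho_-<\rho<\rho_+<y(b_2)$.

**Lemma 3.1 (Small perturbations).** There are $z_*\in(0,b_2/3)$ and $\varepsilon\in(0,K/10)$ such that the following hold for all $(m,b)$ and all $|t|,|t'|,|p|,|\sigma|\le\varepsilon$.

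(a) $A(t,p)>0$. The supremum in (2) is attained at a single point $\beta\in(2z_*,2b_3)$, which is smooth in $(b,t,p)$. Moreover, $y(\beta)>\rho_+$ if $b=b_2$, and $y(\beta)/y(z_*)<\rho_-$ if $b=b_3$.

(b) On $[0,z_*]$, the second derivatives of
$$\frac{h+t-K+A(t,p)c}{\phi}\qquad\text{and}\qquad\frac{t'-t-\kappa z^2-\sigma\phi}{c}$$
are bounded above by a negative constant.

(c) On $[z_*,\infty)$, we have $V_{0,0}\le K-10\varepsilon$ and $V^{(3)}_{0,0}\le V^{(2)}_{0,0}-10\varepsilon$.

(d) $h+t-K<0$ everywhere. On $[0,z_*]$, both $(\delta-\mathcal L)(h+t-K)$ and $(\delta-\mathcal L)(t'-t-\kappa z^2)$ are positive.

(e) $(\delta-\mathcal L)(t'-t-\kappa z^2)$ and $(\delta-\mathcal L)(e^{(2)}-t)$ are nowhere both nonnegative. ◀

*Proof.* First set the four small parameters to zero. The numerators in (b) are $A^0(P_b-P_b(0))$ and $-\kappa z^2$. Each has a double zero at $0$ with negative second derivative. This gives (b) and the positivity in (d) at $z=0$, hence on a small interval $[0,z_*]$, uniformly in $b$. Shrink $z_*$ so that $y(b_3)/y(z_*)<\rho_-$.

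The quotient $e/c=A^0(1-P_b/c)$ has a unique, nondegenerate maximum at $b$ and tends to $0$ at infinity. The implicit function theorem and compactness give (a) for small $\varepsilon$. Continuity and the bound $h-K\le-A^0$ then give (b) and (d). Part (c) follows from (3) and (4).

For (e), put $r=(\delta-\mathcal L)z^2$. The two conditions are $\kappa r\le\delta(t'-t)$ and $\alpha r\ge\delta(K+t)$. They are incompatible for small $\varepsilon$. ∎

Let $G(t,p)$ be the maximum over $[0,z_*]$ of the first quotient in (b), attained at $a=a(t,p)$. Uniform concavity makes $a$ Lipschitz in the parameters. By the envelope theorem, $A$ and $G$ have the Lipschitz derivatives
$$A_p=y(\beta),\qquad A_t=-\frac1{c(\beta)},\qquad G_p=\frac{y(\beta)}{y(a)},\qquad G_t=\frac{1-c(a)/c(\beta)}{\phi(a)}.\tag{5}$$
Both functions are convex in $p$, and $G(0,0)=0$. If $G(t,p)>0$, then $a>0$. Indeed, if $a=0$, the quotient would have right derivative $-G\phi'(0+)>0$ at its maximum.

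### 3.2 Relays, Wires, Forks and Gates

We use the elements in the table. The regime $o$ is the *head*. The regimes $o_1,o_2$ are the *inputs*, and will themselves be heads of elements. The remaining regimes are private to the element.

| Element | Transitions | Rewards |
|---|---|---|
| Relay | $o\to o_1$ | $h_o=h_{o_1}-K$ |
| Wire of length $m=2$ | $o\to j\to o_1$ | $h_j=h+t$, with parameters $(2,b)$ |
| Wire of length $m=3$ | $o\to j\to\text{relay}\to o_1$ | $h_j=h+t$, with parameters $(3,b)$ |
| Fork | $M\to I\to o_1$ and $M\to o_2$ | $h_M=h^{(2)}+t_M$, $\ h_I=h^{(3)}+K+t_I$ |
| Gate | $o\to M$, followed by a fork | As for the fork |

Heads and inputs of wires, forks and gates have reward zero, and all shifts lie in $[-\varepsilon,\varepsilon]$. We also allow one constant to be added to every $h_\xi$ in an element and its inputs, since this changes no $g_{\xi\eta}$.

For a fork, $g_{MI}=t_I-t_M-\kappa z^2$. Write
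$$A_M(p)=A^{(2)}(t_M,p),\qquad A_I(p)=A^{(3)}(t_I,p),\qquad \Gamma(\sigma)=\max_{[0,z_*]}\frac{g_{MI}-\sigma\phi}{c}.$$
The last maximum is attained at a point $z_0(\sigma)$ that is Lipschitz in the parameters. We have $\Gamma'=-y(z_0)$, and $z_0(0)=0$ by evenness and concavity.

Define the *response* of a wire by $\mathcal G(p)=\max\{0,G(t,p)\}$. For $p_1,p_2\in[0,\varepsilon]$, define that of a gate by
$$\begin{aligned}\mathcal G(p_1,p_2)&=\max\Big\{0,\ \max_{[0,z_*]}\frac{g_{oM}+Y_{p_1,p_2}}{\phi}\Big\},\\ Y_{p_1,p_2}&=\mathcal E\Big[\max\big\{g_{MI}+\mathcal E[g_{Io_1}+p_1\phi],\ g_{Mo_2}+p_2\phi\big\}\Big].\end{aligned}\tag{6}$$
Responses are convex and nondecreasing.

The first obstacle in (6) is $V^{(3)}_{t_I,p_1}-h_M$. By (3), (4) and Lemma 3.1(c),
$$V^{(3)}_{t_I,p_1}<V^{(2)}_{t_M,p_2}\quad\text{and}\quad g_{oM}+Y_{p_1,p_2}<0\qquad\text{on }[z_*,\infty).\tag{7}$$
For the second inequality, note that $V^{(3)}_{t_I,p_1}\le V^{(2)}_{t_M,p_2}+6\varepsilon$ everywhere. Positive constants are excessive, so $h_M+Y_{p_1,p_2}\le V^{(2)}_{0,0}+9\varepsilon$.

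Let $B\in(0,\varepsilon)$. The *level* $B'$ of the head of a wire or gate is its response when all arguments equal $B$. Its *deficit map* is
$$F(x)=B'-\mathcal G(B-x),\qquad x\in[0,B]\ \text{ or }\ x\in[0,B]^2,$$
where $B-x$ is taken coordinatewise. A continuous, positively homogeneous $\Lambda$ is the *principal part* of $F$ if, throughout the domain,
$$\Lambda(x)-C|x|^2\le F(x)\le\Lambda(x).\tag{8}$$
Since $F$ is nonnegative and concave with $F(0)=0$, it suffices to check $F=\Lambda+O(|x|^2)$ near $0$. If $\Lambda(x)=\varrho x$, we call $\varrho$ the *gain*.

**Lemma 3.2 (Tuning the elements).** For sufficiently small $B$, the following exist.

(a) For every $m\in\{2,3\}$, $B'\in(0,B]$ and $\varrho\in[\rho_-,\rho_+]$, a wire of length $m$, level $B'$ and gain $\varrho$.

(b) Two gates of level $B$, with principal parts
$$\lambda_1x_1+\lambda_2x_2\qquad\text{and}\qquad\min\{\lambda_3x_1,\lambda_4x_2\}+\lambda_5x_2,$$
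where all $\lambda_i>0$.

(c) For every $B'\in(0,B]$, a fork with $t_I=0$ and $A_I(B)+g_{MI}(0)=A_M(B')$. ◀

*Proof.* Each equation below determines one shift. In each case the two sides differ by $O(B)$ when that shift is zero, and the derivative of their difference is bounded away from zero. For small $B$ there is thus a unique solution in $[-\varepsilon,\varepsilon]$. It is $O(B)$ and is continuous in the other parameters.

(a) Solve $G(t,B)=B'$ using (5). The gain $y(\beta)/y(a)$ is continuous in $b$. By Lemma 3.1(a), it takes every value in $[\rho_-,\rho_+]$.

(b) For $\bar\sigma\in[0,B/2]$, choose first $t_M$ and then $t_I$ so that
$$G^{(2)}(t_M,B-\bar\sigma)=B-\bar\sigma,\qquad A_I(B)+\Gamma(\bar\sigma)=A_M(B-\bar\sigma).$$
The derivative for the second equation is $1/c(z_0)-1/c(\beta)$, which is uniformly positive. At $\bar\sigma=0$ we have $z_0=0<a$. So we can fix $\sigma_0>0$ such that
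$$z_0(\bar\sigma)<a(t_M,B-\bar\sigma)\qquad\text{for }\bar\sigma\in\{0,\sigma_0\}.\tag{9}$$
These two values give the two gates.

For $(p_1,p_2)$ near $(B,B)$, let $\sigma\ge0$ be the least number satisfying
$$A_M(p_2-\sigma)-\Gamma(\sigma)\ge A_I(p_1).\tag{10}$$
The left side has a uniformly positive derivative in $\sigma$. Hence $\sigma$ is Lipschitz in $(p_1,p_2)$ and equals $\bar\sigma$ at $(B,B)$.

Put $H=A_M(p_2-\sigma)c+\sigma\phi$. It dominates the second obstacle in (6) and touches it at $\beta=\beta(t_M,p_2-\sigma)$. It dominates the first obstacle on $[0,z_*]$ by (10), and beyond $z_*$ by (7). If $\sigma>0$, it touches the first obstacle at $z_0(\sigma)$. Lemma 2.2 gives $Y_{p_1,p_2}\le H$, with equality on $[z_0(\sigma),\beta]$. By (9), this interval contains $a(t_M,p_2-\sigma)$. Therefore
$$\mathcal G(p_1,p_2)=\sigma+G^{(2)}(t_M,p_2-\sigma),\tag{11}$$
and the level is $B$.

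Put $y_I=A_I'(B)$ and $y_M=A_M'(B-\bar\sigma)$. Let $y_0$ and $y_a$ be the values of $y$ at the left and right sides of (9). Then $y_M<y_a<y_0$, so
$$\lambda=\frac{y_a-y_M}{y_0-y_M}\in(0,1).$$
With $p_i=B-x_i$, expanding (10) gives
$$(y_0-y_M)(\sigma-\bar\sigma)=\begin{cases}y_Mx_2-y_Ix_1+O(|x|^2),&\bar\sigma=\sigma_0,\\ \max\{y_Mx_2-y_Ix_1,0\}+O(|x|^2),&\bar\sigma=0.\end{cases}$$
By (5) and (11), $y_aF(x)=y_Mx_2-(y_a-y_M)(\sigma-\bar\sigma)+O(|x|^2)$. Thus
$$y_aF(x)=(1-\lambda)y_Mx_2+O(|x|^2)+\begin{cases}\lambda y_Ix_1,&\bar\sigma=\sigma_0,\\ \lambda\min\{y_Ix_1,y_Mx_2\},&\bar\sigma=0.\end{cases}$$

(c) Solve $t_M+A^{(2)}(t_M,B')=A^{(3)}(0,B)$. The derivative is $1-1/c(\beta)$. ∎

### 3.3 Networks of Elements

Fix $B$ as in Lemma 3.2. A relay inherits the level of its input. A *network* is a problem made of finitely many relays and elements from Lemma 3.2, in which every input is a head and the inputs of wires and gates have level $B$. Cycles are allowed.

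**Proposition 3.1 (Solution of a network).** Every network has the following properties.

(a) For each head $o$ of level $B'$ and each $n$, there is $p_o(n)\in[0,B']$ with $u_{o,n}\le p_o(n)\phi$, and equality holds on $[z_*,\infty)$. Also $p_o(0)=p_o(1)=0$.

(b) Define the *deficit* $d_o(n)=B'-p_o(n)$. For a relay, a wire and a gate, respectively,
$$d_o(n)=d_{o_1}(n-1),\qquad d_o(n)=F(d_{o_1}(n-m)),\qquad d_o(n)=F(d_{o_1}(n-3),d_{o_2}(n-2)),$$
whenever the numbers of switches on the right are nonnegative.

(c) Assumption 2.1 holds, and $v(\cdot,\xi,n)$ is bounded for $n\ge1$.

(d) For a fork, $\mathcal S_1^{MI}=\emptyset$. For $n\ge2$,
$$\mathcal S_n^{MI}\ne\emptyset\iff A_I(p_{o_1}(n-2))+g_{MI}(0)\ge A_M(p_{o_2}(n-1)).$$ ◀

*Proof.* Call a transition into $j$, $M$ or $I$ an *entry*. Call a transition from one of these regimes to a head an *exit*, counting the relay inside a wire as a head.

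(a), (b) We use induction on $n$. For a relay, $g_{oo_1}=0$ and $u_{o_1,n-1}$ is excessive, so $u_{o,n}=u_{o_1,n-1}$.

For an exit $\xi\to o'$ and $k<n$, we claim that
$$\mathcal E[g_{\xi o'}+u_{o',k}]=\mathcal E[g_{\xi o'}+p_{o'}(k)\phi].\tag{12}$$
The obstacle on the right is the larger one. By Lemmas 2.2 and 3.1(a), its contact set lies in $\{|z|\ge\beta\}$, where the two obstacles agree. Lemma 2.1 proves (12).

Now let $o$ be the head of a wire or gate. Its obstacle is negative on $[z_*,\infty)$, by (12), (3), Lemma 3.1(c) and (7). Lemma 2.2 gives the form in (a), with $p_o(n)$ the positive part of the maximum of the obstacle divided by $\phi$. Lemma 2.1 also gives $\mathcal E\max\{\Phi,\Psi\}=\mathcal E\max\{\Phi,\mathcal E\Psi\}$. Together with (12), this identifies $p_o(n)$ with the response in (b), which is at most the level. For smaller $n$, it is at most the response to zero inputs. Finally, $p_o(1)=0$ by Lemma 3.1(d).

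(c) Only regimes of type $M$ have two successors, so (i) is Lemma 3.1(e). For (ii) there are three cases.

- A relay has $\mathcal Q=\mathbb R$.
- An entry has no switching point with $|z|\ge z_*$, by the negativity just shown or by the first inequality in (7). Its reference region contains $[-z_*,z_*]$ by Lemma 3.1(d).
- An exit has no switching point with $|z|\le z_*$, by the proof of (12). Elsewhere Lemma 2.3 applies, by (a).

All rewards are bounded above. Every regime has constant reward or has a successor with constant reward. Hence the values are bounded for $n\ge1$.

(d) Let $Y=\mathcal E[g_{Mo_2}+u_{o_2,n-1}]\le u_{M,n}$. On $[0,z_*]$ it equals $A_M(p_{o_2}(n-1))c$. The obstacle $g_{MI}+u_{I,n-1}$ is strictly below $Y$ beyond $z_*$, by (7). On $[0,z_*]$ it equals $g_{MI}+A'c$, where $A'=A_I(p_{o_1}(n-2))$ for $n\ge2$ and $A'=0$ for $n=1$.

The quotient $g_{MI}/c$ is maximal on $[0,z_*]$ at $0$. So $A'+g_{MI}(0)<Y(0)$ implies that the region is empty. Conversely, if the region is empty, then $u_{M,n}=Y$ by Lemma 2.1, and $0\notin\mathcal S_n^{MI}$ gives this strict inequality. For $n=1$ it holds because $g_{MI}(0)\le2\varepsilon<K-\varepsilon\le Y(0)$. ∎

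## 4 Application to Counter Machines

### 4.1 Problem Formulation

A *counter machine* has states $0,\dots,r$ and finitely many counters with values in the nonnegative integers. It starts at step $0$ in state $0$ with all counters zero. At each step, the state and the set of nonzero counters determine the next state and a change of each counter by $-1$, $0$ or $1$. Some states are *marked*. Halting means entering an absorbing state. Counter machines simulate Turing machines, and halting is undecidable already with two counters (Minsky, 1967).

Deficits are nonnegative and will tend to zero. We therefore represent a number by a rescaled difference of two deficits. Unless stated otherwise, constants in $O(\cdot)$ are independent of the machine, the network and the starting index $N$ introduced below.

### 4.2 Calculation with the Deficits

Put $\gamma=\sqrt\rho$ and $\mu=\lambda_5/\lambda_4$. A *cable* is a series of wires of level $B$. Lengths add and gains multiply.

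Let $J\subset(0,\infty)$ be a compact interval containing $1/\lambda_1,\dots,1/\lambda_4$, $y(2b_3)$ and $1/(\rho y(2b_3))$. Fix an even $\ell$ so large that:

- $(2+\mu)\gamma^{\ell/4}\le1$;
- for every $\varkappa\in J$ and $\ell'\in\{\ell-3,\dots,\ell\}$, some cable has length $\ell'$ and gain $\varkappa\gamma^\ell$.

For the second condition, use $\lfloor\ell'/2\rfloor$ wires of equal gain, one of length $3$ if $\ell'$ is odd. The required gain of each wire tends to $\rho$ uniformly as $\ell\to\infty$.

Attach cables of lengths $\ell-3$ and $\ell-2$ to the first and second inputs of each gate, with the corresponding gains $\gamma^\ell/\lambda_i$. This produces two *blocks*, ADD and MIN. The head of each satisfies $d_o(n+\ell)=F(d_{o_1}(n),d_{o_2}(n))$, where $F$ obeys (8) with
$$\Lambda_{\rm ADD}=\gamma^\ell(x_1+x_2),\qquad \Lambda_{\rm MIN}=\gamma^\ell\big(\min\{x_1,x_2\}+\mu x_2\big).\tag{13}$$
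For $n<\ell$ the inputs cannot be reached, so $d_o(n)$ depends only on $n$ and the type of block.

The *source* $\mathsf s$ is the head of a wire of length $2$, level $B$ and gain $\rho$ whose input is $\mathsf s$ itself. With $F$ the deficit map of this wire, $d_{\mathsf s}(n)$ is the iterate $F^{\lfloor n/2\rfloor}(B)$. By monotonicity and (8), $F(x)/(\rho x)$ lies in $(0,1]$ and equals $1-O(x)$. Hence
$$\rho^{-k}F^k(B)=\omega_0+O(\rho^k)\qquad\text{for some }\omega_0>0.$$
Define
$$\omega(n)=(\rho^{-1}-1)\,\omega_0\,\rho^{\lfloor n/2\rfloor},\qquad \vartheta=\frac{\rho}{1-\rho}.$$
Then
$$\omega(n+\ell)=\gamma^\ell\omega(n),\qquad d_{\mathsf s}(n)/\omega(n)=\vartheta+O(\gamma^n).\tag{14}$$

Let $N\ge4$ be even. Place $N/2-1$ copies of the same wire in series, followed by two relays and a copy of the source whose functions $h_\xi$ are raised by $2K$. Call the first head $\mathsf s'$. Proposition 3.1 gives
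$$d_{\mathsf s'}(n)=d_{\mathsf s}(n)\quad(n<N),\qquad d_{\mathsf s'}(n)=d_{\mathsf s}(n-2)\quad(n\ge N).$$

The *main heads* are $\mathsf s$, $\mathsf s'$ and the heads of blocks. Inputs of blocks will always be main heads. A *signal* is an ordered pair $w=(o^+,o^-)$ of main heads, with value
$$w(n)=\frac{d_{o^+}(n)-d_{o^-}(n)}{\omega(n)}.$$
Reversing the pair changes the sign, and $(\mathsf s,\mathsf s)$ is the zero signal. The signal $U=(\mathsf s',\mathsf s)$ satisfies
$$U(n)=0\quad(n<N),\qquad U(n)=1+O(\gamma^n)\quad(n\ge N).\tag{15}$$

**Lemma 4.1 (Arithmetic on signals).**

(a) Every main head satisfies $d_o(n)=O(\gamma^{3n/4})$.

(b) Given signals $w,w'$, two blocks produce a signal $\tilde w$ with either of the properties
$$\tilde w(n+\ell)=w(n)+w'(n)+O(\gamma^{n/2}),\qquad \tilde w(n+\ell)=\min\{w(n),0\}+O(\gamma^{n/2}).$$

(c) In both cases $\tilde w(n)=0$ for $n<\ell$. Also $\tilde w(n+\ell)=0$ whenever the operands vanish at $n$. ◀

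*Proof.* Part (a) holds for the two sources and for $n<\ell$. It follows for all $n$ by induction, from the upper bound in (8), from (13), and from $(2+\mu)\gamma^\ell\le\gamma^{3\ell/4}$.

For the sum, feed the two first heads into one ADD block and the two second heads into another. For the minimum, use the pair $\big({\rm MIN}(o^+,o^-),{\rm MIN}(o^-,o^-)\big)$, in which the terms containing $\mu$ cancel. By (a), the errors in (8) are $O(\gamma^{3n/2})$. Dividing by $\omega(n+\ell)$ proves (b).

In (c), the two blocks have the same type. They either cannot reach their inputs or receive equal deficits. ∎

Part (c) matters because the errors are not small for small $n$. It keeps all signals exactly zero until $U$ turns on.

**Lemma 4.2 (Simulation).** From a counter machine one can compute an arrangement of blocks, a signal $w_*$ in it, and integers $L,N_1$ with the following property. For every even $N\ge N_1$, we have $w_*(n)=0$ when $n<N+L$. When $n\ge N+L$,
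$$\begin{cases}w_*(n)\ge3\vartheta/2,&\text{if the state at step }\lfloor(n-N-L)/L\rfloor\text{ is marked},\\ w_*(n)\le\vartheta/2,&\text{otherwise}.\end{cases}$$ ◀

*Proof.* Encode the configuration at step $i$ by the vector $\mathbf e_i$ listing the indicators of states $1,\dots,r$ and the counters. Then $\mathbf e_0=0$.

We define a map $\Psi(\mathbf w,U)$ on real vectors $\mathbf w=(q_1,\dots,q_r,k_1,k_2,\dots)$. For each coordinate $x$, put
$$\bar x=\min\{U,\max\{3x-U,0\}\},$$
and let $\bar q_0=U-\sum_{j\ge1}\bar q_j$. For a state $j$ and a set $E$ of counters, let $\pi_{jE}$ be the minimum of $\bar q_j$, the $\bar k_l$ with $l\in E$, and the $U-\bar k_l$ with $l\notin E$.

The new value of $q_{j'}$ is the sum of $\pi_{jE}$ over the pairs $(j,E)$ that lead to state $j'$. The new value of $k_l$ is $k_l+\sum_{j,E}\chi_l(j,E)\pi_{jE}$, where $\chi_l(j,E)$ is the prescribed change of that counter. This defines $\Psi$. We also compute the output $R\sum_{j\text{ marked}}\bar q_j$, where $R\ge2\vartheta$ is a fixed integer.

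Suppose that $|U-1|\le1/10$ and $\|\mathbf w-\mathbf e_i\|_\infty\le1/5$. Then $\bar x$ is exactly $0$ or $U$, according as the true coordinate is zero or positive. So the correct $\pi_{jE}$ equals $U$ and all others vanish. Consequently
$$\|\Psi(\mathbf w,U)-\mathbf e_{i+1}\|_\infty\le\|\mathbf w-\mathbf e_i\|_\infty+|U-1|.\tag{16}$$
The output is $RU$ if the state is marked and $0$ otherwise.

These formulas use only sums, changes of sign and $\min\{\cdot,0\}$. Arrange them in $D$ layers, adding zero to pass a value through a layer. Implement the layers by Lemma 4.1, and feed the new vector back as the input $\mathbf w$. Let $w_*$ be the output signal and $L=D\ell$. Each layer at most doubles the previous error, so
$$\mathbf w(n+L)=\Psi(\mathbf w(n),U(n))+O(2^D\gamma^{n/2}).\tag{17}$$
The same error bound holds for the output $w_*(n+L)$. By Lemma 4.1(c), (15) and induction, $\mathbf w(n)$ and $w_*(n)$ vanish for $n<N+L$.

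Fix $n\in[N,N+L)$, so that $\mathbf w(n)=\mathbf e_0$. Along the sequence $n,n+L,n+2L,\dots$, the errors in (15) and (17) have total $O(2^D\gamma^{N/2})$. This is below $\min\{1/10,\vartheta/4\}$ once $N\ge N_1$, where $N_1$ is a suitable fixed multiple of $D$. Induction using (16) and (17) gives $\|\mathbf w(n+iL)-\mathbf e_i\|_\infty\le1/10$ for all $i$. The bounds on $w_*(n+(i+1)L)$ follow. ∎

### 4.3 The Switching Region That Displays the Result

**Theorem 4.1 (Switching regions follow any counter machine).** For any $\theta,\delta,K>0$, there is a finite set $\mathcal F$ of functions $\alpha_0-\alpha_2z^2$ with $\alpha_2\ge0$, and an algorithm with the following property. Given a counter machine, it returns a problem with rewards in $\mathcal F$, a feasible transition $\xi\to\eta$, and integers $n_0,L\ge1$ such that:

(a) Every regime has at most two successors, Assumption 2.1 holds, and the value functions with $n\ge1$ are bounded.

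(b) For $n\ge1$, the region $\mathcal S_n^{\xi\eta}$ is nonempty if and only if $n\ge n_0$ and the state at step $\lfloor(n-n_0)/L\rfloor$ is marked. ◀

*Proof.* Take the network of Lemma 4.2 and write $w_*=(o^+,o^-)$. Let $B_*\in(0,B]$, to be chosen below. Add the fork of Lemma 3.2(c) with $B'=B_*$, and let $\xi\to\eta$ be its transition $M\to I$. Put $y_1=A_I'(B)$ and $y_2=A_M'(B_*)$. Both lie in $[y(2b_3),1]$, and $A_I$ does not depend on $B_*$.

Connect the inputs of the fork as follows.

- The input $o_1$ is the head of a new ADD block with inputs $o^-$ and $\mathsf s$.
- The input $o_2$ is the head of a wire of length $2$, level $B_*$ and gain $\rho$. This wire leads to $o^+$ through a cable of length $\ell-1$ and gain $y_1\gamma^\ell/(\rho y_2)$.

Part (a) follows from Proposition 3.1(c). By Proposition 3.1(d), the region is empty for $n=1$. For $n\ge2$ it is nonempty exactly when $\Delta_1(n)\le\Delta_2(n)$, where
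$$\Delta_1(n)=A_I(B)-A_I(p_{o_1}(n-2)),\qquad \Delta_2(n)=A_M(B_*)-A_M(p_{o_2}(n-1)).$$
The sequence $\Delta_1$ is nonincreasing, and $\Delta_2\le B_*$ by (5).

Put $k=n-\ell-2$. For $k\ge0$, equations (5), (8), (13), (14) and Lemma 4.1(a) give
$$\left|\frac{\Delta_1(n)}{y_1\gamma^\ell\omega(k)}-\frac{d_{o^-}(k)}{\omega(k)}-\vartheta\right|\le C\gamma^{k/2},\tag{18}$$
$$-C_*\gamma^{k/2}\le\frac{\Delta_2(n)}{y_1\gamma^\ell\omega(k)}-\frac{d_{o^+}(k)}{\omega(k)}\le0.\tag{19}$$
The upper bound in (19) uses the convexity of $A_M$. The constant $C_*$ may depend on $B_*$, but $C$ does not. Neither depends on the machine or on $N$.

Choose $k_1\ge0$ with $C\gamma^{k_1/2}\le\vartheta/4$. Then fix
$$B_*<\tfrac34\,\vartheta\,y_1\gamma^\ell\omega(k_1).$$
Finally, choose an even $N\ge\max\{N_1,k_1,4\}$ with $C_*\gamma^{N/2}<\vartheta/4$. There are three cases.

(i) If $2\le n\le k_1+\ell+2$, monotonicity and (18) give
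$$\Delta_1(n)\ge\Delta_1(k_1+\ell+2)>B_*\ge\Delta_2(n).$$
The region is empty.

(ii) If $k\ge k_1$ and $w_*(k)\le\vartheta/2$, then (18) and the upper bound in (19) give $\Delta_1(n)>\Delta_2(n)$. The region is empty.

(iii) If $w_*(k)\ge3\vartheta/2$, then $k\ge N+L$. Now (18) and the lower bound in (19) give $\Delta_1(n)<\Delta_2(n)$. The region is nonempty.

Lemma 4.2 yields (b) with $n_0=N+L+\ell+2$.

The two blocks, the source wire, the relays, and the last fork with its connections were all fixed independently of the machine. Let $\mathcal F$ be the set of their rewards, including those of the raised source. The algorithm only copies and connects these finitely many labelled graphs, using finitely many fixed integers. ∎

The algorithm never evaluates a coefficient of a reward. In particular, no information about the machine is stored in those real numbers.

## 5 Limits to the Identification of the Regions by a Computer

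Fix $\theta,\delta,K$. A problem with rewards in $\mathcal F$ is a finite directed graph whose vertices are labelled from a finite alphabet, so it can be given to a computer exactly. Let $\mathcal P$ be the class of such problems that satisfy Theorem 4.1(a).

**Corollary 5.1 (Appearance of a switching region).**

(a) No algorithm decides, for a problem in $\mathcal P$ and a transition $\xi\to\eta$, whether $\mathcal S_n^{\xi\eta}\ne\emptyset$ for some $n$. The same holds with "for all sufficiently large $n$".

(b) On $\mathcal P$, the first $n$ with $\mathcal S_n^{\xi\eta}\neq\emptyset$, when it exists, is not bounded by any computable function of the number of regimes. ◀

*Proof.* Mark only the halting state. By Theorem 4.1, each property in (a) is equivalent to halting. A computable bound in (b) would give a computable bound on the halting time. ∎

Undecidability also occurs within a single problem, and hence with a fixed number of regimes.

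**Corollary 5.2 (A single problem).** Let $E$ be a recursively enumerable set of positive integers. There are a problem in $\mathcal P$, a transition $\xi\to\eta$ and an integer $L$ such that the maximal runs of consecutive $n$ with $\mathcal S_n^{\xi\eta}\ne\emptyset$ have exactly the lengths $kL$, $k\in E$.

In particular, for one fixed problem the set of run lengths is undecidable, and $\{n:\mathcal S_n^{\xi\eta}\ne\emptyset\}$ is not eventually periodic. ◀

*Proof.* Take a machine that enumerates $E$ in unmarked states. Whenever it finds an element $k$, it uses a spare counter to stay in a marked state for exactly $k$ steps, and then resumes. Apply Theorem 4.1. For the last assertion, take $E$ undecidable. ∎

**Corollary 5.3 (The structural assumption).** There is a finite set $\mathcal F'$ of functions $\alpha_0-\alpha_2z^2$ with $\alpha_2\ge0$ such that no algorithm decides whether a problem with rewards in $\mathcal F'$ that satisfies Assumption 2.1(i) also satisfies Assumption 2.1(ii). ◀

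*Proof.* Mark only the halting state, and modify the last fork in the proof of Theorem 4.1. Let $I$ lead into a separate copy of the regimes reachable from $o_1$. Raise $h_I$ and every $h_\xi$ in that copy by $K$. This leaves $u_{I,n}$ unchanged.

Replace $M\to I$ by $M\to\zeta\to I$, choosing $h_\zeta$ so that $g_{\zeta I}=C_0>0$ is constant. Then $g_{M\zeta}=g_{MI}-C_0$, where $g_{MI}$ is the original function. For a large fixed $C_0$,
$$\mathcal Q^{M\zeta}=\emptyset,\qquad \mathcal Q^{\zeta I}=\mathbb R.$$
So (i) holds. As before, (ii) holds for every transition other than $M\to\zeta$.

For $n\ge1$ we have $u_{\zeta,n}=C_0+u_{I,n-1}$. Hence the obstacle that $\zeta$ offers to $M$ is $g_{MI}+u_{I,n-2}$ for $n\ge2$, and $g_{MI}-C_0$ for $n=1$. Lengthen the cable behind $o_2$ to $\ell$, keeping its gain.

The proof of Proposition 3.1(d) shows that $\mathcal S_n^{M\zeta}$ is empty for $n\le2$. For $n\ge3$ it is nonempty exactly when $\Delta_1(n-1)\le\Delta_2(n)$. These two quantities satisfy (18) and (19) with $k=n-\ell-3$, and $\Delta_2\le B_*$ still holds. The rest of the proof of Theorem 4.1 therefore applies. Thus some $\mathcal S_n^{M\zeta}$ is nonempty, and (ii) fails, exactly when the machine halts. ∎

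## 6 Conclusion

The piecewise classical method of Suzuki (2025) works through the values of $n$ one at a time. We have shown that, for general transition graphs, it cannot be supplemented by an algorithm that says which switching regions will ever occur. This is so for the Ornstein–Uhlenbeck process with a constant cost and a fixed finite list of concave rewards of degree at most two, even when the structural assumption holds. No algorithm can test that assumption for all $n$ either. With affine rewards under the same assumption, the reference regions settle the question immediately.

The quantities that decide the presence of a region in our examples are exponentially small in $n$. The results therefore concern the exact regions and do not obstruct numerical approximation of the value. We leave open the least number of regimes needed for an aperiodic pattern, and whether the rewards in Theorem 4.1 can have rational coefficients.
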